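\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\seqth}{\mathcal{T}_{\mathsf{seq}(\Z)}}
\newcommand{\decp}{\mathcal{D}_{\mathsf{fold}}}
\newcommand{\fold}{\mathsf{fold}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}

\title{\textsc{Which Presburger Folds of a Sequence Are Decidable?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furia's quantifier-free theory of integer sequences combines concatenation, regular constraints, and Presburger arithmetic.
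It is decidable, but not after adding the sum of a sequence.
We ask which other associative operations can be folded over a sequence, and answer for operations definable in Presburger arithmetic.
An operation on integers preserves decidability iff it has no element of infinite order.
An operation on tuples of integers, folded over two or more fields of a sequence of records, preserves decidability iff it satisfies an identity $m^{2n}=m^n$; this condition is also sufficient for one field.
Both criteria are decidable.
The main tool is a Burnside theorem: in a Presburger-definable semigroup with such an identity, the size of a subsemigroup is bounded in terms of its number of generators.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}
Specifications of programs often refer to a summary of a list: its sum, its largest entries, or the combined effect of the updates it records.
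A summary that can be computed by splitting the list anywhere is a \emph{fold} $m_1\otimes\cdots\otimes m_k$ of an associative operation.
Reasoning about such programs calls for a logic with both folds and concatenation.

Furia's theory $\seqth$ \cite{Furia} provides concatenation.
It has word equations over integer sequences, regular constraints, and Presburger arithmetic on elements, and its quantifier-free fragment is decidable.
Furia lists the sum among its undecidable extensions.
The maximum, on the other hand, can be added using later work on parametric automata \cite{JLMR}.
Both operations are definable in the arithmetic that $\seqth$ already contains.
What separates them, and on which side do the other definable operations fall?

Call an associative operation \emph{bounded} if it satisfies $m^{2n}=m^n$ for some fixed $n\ge1$.
We prove the following for every associative Presburger-definable operation on a subset of $\Z^d$.
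\begin{itemize}
\item If it is bounded, the quantifier-free theory of sequences over its domain, with its fold, is decidable.
So is the theory of sequences of records with any fixed number of fields, each folded separately.
\item If it is not bounded, the theory with two fields is undecidable.
\item If $d=1$, one field suffices for undecidability, and the operation is bounded iff no element has infinite order.
Thus a copy of $(\N_{>0},+)$ is the only obstacle to adding such a fold to $\seqth$.
\item Boundedness is decidable from a formula for the operation.
\end{itemize}
The word equations are unrestricted throughout.
Some bounded folds compare neighboring elements and accumulate arbitrarily large sums.
As an application, $\seqth$ remains decidable with the predicate ``$x$ is strictly increasing and has length $n$'', although general length constraints are now known to be undecidable \cite{Gambhir,MS}.

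The main difficulty is algebraic.
Boundedness concerns one element at a time, whereas our decision procedure needs any $k$ elements to generate a finite semigroup, of size bounded in terms of $k$.
Whether the first property implies the second is the bounded Burnside problem.
For semigroups in general the answer is negative, even when all squares are zero \cite{MH}.
We show that it is positive for every semigroup definable in Presburger arithmetic.

\paragraph{Paper outline.}
Section~\ref{sec:background} collects known facts.
Section~\ref{sec:folds} defines the theories and proves the Burnside theorem, decidability, and undecidability, in this order.
Section~\ref{sec:programs} treats increasing sequences and verification conditions.
Sections~\ref{sec:related} and~\ref{sec:future} discuss earlier work and open cases.

\section{Concatenation and Arithmetic}
\label{sec:background}
We write $\circ$ for concatenation, $\doteq$ for equality of sequences, $\epsilon$ for the empty sequence, and $w(i,j)$ for the factor of $w$ from position $i$ to position $j$.
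Validity and satisfiability of quantifier-free formulas reduce to each other by negation; we work with satisfiability.

\subsection{Word Equations}

\begin{proposition}\label{prop:words}
\begin{enumerate}
\item \cite{Schulz} Satisfiability of systems of word equations with regular constraints over a given finite alphabet is decidable.
\item (Defect theorem \cite[Ch.~1]{Lothaire}.) Any $k$ words lie in the image of an injective morphism from a free monoid of rank at most $k$.
\item \cite[Ch.~1]{Lothaire} The words that commute with a primitive word are its powers.
\item \cite[Th.~5]{Gambhir}, \cite{MS} Satisfiability of conjunctions of word equations and length equalities $|s|=|s'|$ over $\{0,1\}$ is undecidable.
\end{enumerate}
\end{proposition}

\subsection{Definable Sets}
\emph{Definable} always means first-order definable in $(\Z,0,1,+,<)$.
A \emph{linear set} has the form $b+\N p_1+\cdots+\N p_r$, and a \emph{sign} is one of $-,0,+$.

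\begin{proposition}\label{prop:presburger}
\begin{enumerate}
\item (Quantifier elimination.) Membership in a definable set is determined by the residues of the coordinates modulo some $q$ and the signs of finitely many affine forms with integer coefficients.
\item \cite{GS} Definable sets are effectively finite unions of linear sets.
The domain of a definable function splits into finitely many definable pieces, on each of which the function is affine with rational coefficients.
\item \cite{Woods} If $(X_N)_{N\in\N}$ is a definable family of finite sets, then $|X_N|$ is eventually a quasi-polynomial.
In particular, there are $p\ge1$ and $\chi\in\mathbb{Q}[X]$ with $|X_{pN}|=\chi(N)$ for all $N\ge1$.
\end{enumerate}
\end{proposition}

We use Hilbert's tenth problem \cite{Mat} in this form: solvability in positive integers of systems of equations $k=1$, $k+k'=k''$, and $k^2=k'$ is undecidable.

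\section{A Theory of Sequences with Folds}
\label{sec:folds}

\subsection{Definable Folds}

\subsubsection{Syntax and Semantics}
A \emph{definable semigroup} is a nonempty definable set $M\subseteq\Z^d$ with a definable associative operation, which we write as juxtaposition.
An element has \emph{infinite order} if its powers are pairwise distinct.
We say that $M$ is:
\begin{itemize}
\item \emph{bounded} if, for some $n\ge1$, every $m\in M$ satisfies $m^{2n}=m^n$; equivalently, there is a common bound on the number of distinct powers of an element;
\item \emph{uniformly locally finite} if for every $k$ there is $B(k)$ such that any $k$ elements generate a subsemigroup of size at most $B(k)$.
\end{itemize}

The theory $\Th[M]$ has integer variables, and sequence variables ranging over $M^*$.
A term $s$ is a concatenation of sequence variables.
The quantifier-free formulas are the Boolean combinations of
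\[
s\doteq s',\qquad s\in R,\qquad \fold(s)=\bar n,
\]
and Presburger formulas in the integer variables.
Here $R$ is a regular expression over constants from $M$ and a wildcard that matches any element, and $\bar n$ is a $d$-tuple of integer variables.
The third atom holds iff $s$ is nonempty and the product of its elements is $\bar n$.
Quantifiers inside the Presburger formulas do not affect decidability, by Proposition~\ref{prop:presburger}.

The fold of a sequence of length one is its element, so formulas can construct singletons and read first elements.
Hence, when the domain of $M$ is $\Z$, the theory $\Th[M]$ is a two-sorted presentation of $\seqth$ extended with the fold.
For a direct power $M^{\times r}$, the theory $\Th[M^{\times r}]$ describes sequences of records with $r$ fields, each folded separately.

\subsubsection{Examples}
\label{sec:examples}
Below, $\bot$ is an absorbing element, coded by a spare tuple.
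\begin{enumerate}
\item \textbf{Maximum} and \textbf{minimum} are bounded. \textbf{Sum} is not.
\item \textbf{Top $k$}: merge two nonincreasing $k$-tuples and keep the $k$ largest entries.
This is bounded, since $m^{k+1}=m^k$.
\item \textbf{Schedules}: triples $(a,b,c)$ with $a\le b$ give the start, end, and cost of a job, and
\[
(a,b,c)(a',b',c')=\begin{cases}(a,b',c+c')& b<a',\\ \bot&\text{otherwise.}\end{cases}
\]
The fold checks that each job ends before the next one starts and returns the total cost.
It is bounded, since $m^2=\bot$.
\item \textbf{Checksums}: pairs $(n,N)$ with $0\le n<N$ are added modulo $N$, and pairs with different moduli have product $\bot$.
Every element has finite order, yet the semigroup is not bounded.
\end{enumerate}

\subsection{A Burnside Theorem}
\label{sec:burnside}
Fix a definable semigroup $M\subseteq\Z^d$.
Given large subsemigroups with few generators, we will find an element with many distinct powers.
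We do not look for it among the products of the generators.
Instead, those products witness instances of a definable relation; we derive a further instance by comparing signs, and take its witness.

\subsubsection{Translations}
Choose a modulus $q$ and finitely many affine forms $L(x,m,y)$ that determine the relation ``$x,m\in M$ and $xm=y$'' as in Proposition~\ref{prop:presburger}.
Let $\Phi$ consist of the corresponding linear forms $\phi(z)=L(z,0,z)-L(0,0,0)$.
For $z,z'\in\Z^d$, write $z\preceq z'$ if $z\equiv0\pmod q$ and every $\phi(z)$ lies between $0$ and $\phi(z')$, endpoints included.
Define
\[
\Tr(x,y,z')\quad\triangleq\quad \exists m\in M\ \ \forall z\preceq z'\ \bigl(x+z\in M\ \wedge\ (x+z)m=y+z\bigr).
\]
Thus a single element translates a whole region at $x$ to the corresponding region at $y$.
The relation $\Tr$ is definable, and associativity gives
\begin{equation}\label{eq:trans}
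\Tr(x,y,z')\wedge\Tr(y,y',z')\ \Rightarrow\ \Tr(x,y',z').
\end{equation}
Say that $M$ \emph{counts} if for every integer $\rho\ge1$ there are $x,z,z'$ with
\begin{equation}\label{eq:counts}
z\ne0,\qquad z\equiv0\!\!\pmod q,\qquad \rho z\preceq z',\qquad \Tr(x,x+z,z').
\end{equation}
The element $m$ that witnesses the last condition then satisfies
\begin{equation}\label{eq:counter}
(x+jz)\,m=x+(j+1)z\qquad(0\le j\le\rho),
\end{equation}
so $m,m^2,\ldots,m^\rho$ are distinct.

\begin{theorem}\label{th:burnside}
For a definable semigroup $M$, the following are equivalent: (1) $M$ is uniformly locally finite; (2) $M$ is bounded; (3) $M$ does not count.
\end{theorem}

Taking $k=1$ shows that (1) implies (2), and (\ref{eq:counter}) shows that (2) implies (3).
The remaining implication needs a lemma about signs.

\subsubsection{An Exchange Lemma}
Fix an idempotent ultrafilter $\U$ on $(\N_{>0},+)$ \cite{HS}; it is nonprincipal.
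A property holds for \emph{almost all} $(n_1,\ldots,n_k)$ if it holds for $\U$-most $n_1$, for $\U$-most $n_2$, and so on, with $n_1$ quantified outermost.
This quantifier commutes with Boolean connectives, so a function with finitely many values is almost always constant.
Idempotence means that $\Pi(n)$ holds for almost all $n$ iff $\Pi(n+n')$ holds for almost all $(n,n')$.
We may therefore \emph{split} a variable into a sum of consecutively quantified variables, or merge such a sum.
We may also insert unused variables anywhere.

\begin{lemma}\label{lem:exchange}
Let $f,\alpha,\beta,\gamma,f'$ map $\N_{>0}$ into a finite-dimensional ordered $\mathbb{Q}$-vector space.
For almost all $(l,n_1,\ldots,n_5,i)$, these two sums have the same sign:
\begin{gather*}
f(l)+\beta(n_1)+\alpha(n_2)+\beta(n_3)+\gamma(n_4)+\gamma(n_5)+f'(i),\\
f(l)+\beta(n_1)+\alpha(n_2)+\gamma(n_3)+\beta(n_4)+\gamma(n_5)+f'(i).
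\end{gather*}
\end{lemma}
\begin{proof}
By Hahn's embedding theorem, the space embeds in some lexicographically ordered $\mathbb{R}^e$.
It suffices to compare signs in each coordinate, so assume that the functions are real-valued.
Each has a $\U$-limit in $[-\infty,\infty]$.
Call it \emph{divergent} if the limit is infinite, and \emph{moving} if it almost always differs from its limit.
The almost sure sign of any sum $f_1(n_1)+\cdots+f_k(n_k)$ is found as follows.
\begin{itemize}
\item If some function diverges, it is the sign of the limit of the last divergent $f_r$.
Indeed, $n_r$ is chosen after the earlier terms are fixed, and the later terms stay within $1$ of their finite limits.
\item If none diverges and the limits have a nonzero sum, it is the sign of that sum.
\item Otherwise, it is the almost sure sign of $f_r-\lim f_r$ for the first moving $f_r$, or $0$ if there is none.
Indeed, once $n_r$ is fixed, the later terms are almost always within $|f_r(n_r)-\lim f_r|/k$ of their limits.
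\end{itemize}
The lists $(f,\beta,\alpha,\beta,\gamma,\gamma,f')$ and $(f,\beta,\alpha,\gamma,\beta,\gamma,f')$ contain the same functions with the same multiplicities.
If $\gamma$ diverges, the last divergent function lies in their common suffix $(\gamma,f')$.
If it does not, we can delete $\gamma$, and the lists become equal.
Likewise, if $\beta$ moves, the first moving function lies in their common prefix $(f,\beta)$; if it does not, deleting $\beta$ makes the lists equal.
So the rule gives the same sign for both.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:burnside}}
Suppose that $M$ is not uniformly locally finite.
We show that it counts.

There is $k$ such that, for every $n$, some $k$ elements generate at least $n$ elements.
Their products of length at most $n$ then already take at least $n$ values.
By compactness, in an elementary extension $\mathcal Z$ of $(\Z,0,1,+,<)$, some $k$ elements of $M$ generate an infinite subsemigroup.
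For fixed $\rho$, solvability of (\ref{eq:counts}) is a first-order sentence, so it suffices to prove it in $\mathcal Z$.

A prefix of a shortest product of generators is again shortest.
By K\"onig's lemma, there is an infinite word $a_1a_2\cdots$ over the generators whose prefix products $x_i=a_1\cdots a_i$ are pairwise distinct.
Let $W$ be the $\mathbb{Q}$-span of $1$ and the coordinates of the generators, inside the ordered divisible hull of $\mathcal Z$.
It has finite dimension.
Since multiplication is piecewise affine, all products of generators lie in $W^d$.

\paragraph{Step 1: the prefix products are almost always additive.}
For each $n$, the word $a_{i+1}\cdots a_{i+n}$ is the same for almost all $i$; let $u_n$ be its product.
One of the finitely many affine pieces of multiplication computes $x_{n+i}=x_iu_n$ for almost all $(n,i)$.
Hence there are a rational matrix $P$ and vectors $c_n\in W^d$ such that, with $y_i=Px_i$,
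\[
x_{n+i}=c_n+y_i\qquad\text{for almost all }(n,i).
\]
Splitting each variable in turn gives $c_l+y_{n+i}=x_{l+n+i}=c_{l+n}+y_i$ for almost all $(l,n,i)$.
Fix one value $l_0$ for which this holds for almost all $(n,i)$, and put $v_n=c_{l_0+n}-c_{l_0}$.
Then $y_{n+i}=v_n+y_i$ for almost all $(n,i)$.
Splitting again yields, for each $r\ge0$ and almost all $(n,n')$ and $(l,n_1,\ldots,n_r,i)$,
\begin{align}
v_{n+n'}&=v_n+v_{n'},\label{eq:additive}\\
x_{l+n_1+\cdots+n_r+i}&=c_l+v_{n_1}+\cdots+v_{n_r}+y_i.\label{eq:cube}
\end{align}
In particular, $v_n=x_{l+n+i}-x_{l+i}$ almost always, so $v_n$ is almost always a nonzero vector of $\mathcal Z^d$.
It is also almost always divisible by any given standard modulus, because the residue of $x_i$ is almost always constant.

For a finite set $A$ of indices, abbreviate
\[
n_A=l+\sum_{j\in A}n_j,\qquad X_A=c_l+\sum_{j\in A}v_{n_j}+y_i.
\]
By (\ref{eq:cube}), $X_A=x_{n_A+i}$ almost always.

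\paragraph{Step 2: factors of the word act as translations.}
Let $A,A'\subseteq\{1,\ldots,r\}$ be nonempty, with $\max A<\max A'$.
We claim that
\begin{equation}\label{eq:known}
\Tr(X_A,X_{A'},v_n)\qquad\text{for almost all }(l,n_1,\ldots,n_r,n,i).
\end{equation}
Almost always $n_A<n_{A'}$.
Once these two numbers are fixed, the product $m$ of the letters at positions $n_A+i+1,\ldots,n_{A'}+i$ is the same for almost all $i$.
So the triple $\tau_i=(x_{n_A+i},m,x_{n_{A'}+i})$ almost always belongs to the graph of multiplication.
The signs of the forms $L$ at $\tau_i$ are almost always constant.
By idempotence, they agree with the signs at $\tau_{n+i}$ for almost all $(n,i)$.

By (\ref{eq:cube}), $\tau_{n+i}=\tau_i+(v_n,0,v_n)$ almost always.
If $z\preceq v_n$, then $L(\tau_i+(z,0,z))$ lies between $L(\tau_i)$ and $L(\tau_{n+i})$, and so has their common sign.
The residues modulo $q$ are unchanged as well.
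Therefore $\tau_i+(z,0,z)$ belongs to the graph, which proves (\ref{eq:known}).

\paragraph{Step 3: exchanging two indices.}
Apply (\ref{eq:known}) with $r=2$ and with $r=3$, split $n$, and use (\ref{eq:additive}).
For almost all $(l,n_1,\ldots,n_5,i)$ we obtain
\begin{gather}
\Tr(X_{\{1\}},X_{\{2\}},v_{n_3}+v_{n_5}),\label{eq:first}\\
\Tr(X_{\{2\}},X_{\{1,3\}},v_{n_4}+v_{n_5}).\label{eq:before}
\end{gather}
We claim that also, almost always,
\begin{equation}\label{eq:after}
\Tr(X_{\{2\}},X_{\{1,4\}},v_{n_3}+v_{n_5}).
\end{equation}
Being definable, $\Tr$ is determined by residues modulo a standard number and by the signs of finitely many forms $\kappa+\lambda_1(x)+\lambda_2(y)+\lambda_3(z')$.
The arguments of (\ref{eq:before}) and (\ref{eq:after}) have the same residues by Step~1.
The values of such a form on them are the two sums of Lemma~\ref{lem:exchange}, with
\begin{gather*}
\alpha(n)=\lambda_1(v_n),\qquad\beta(n)=\lambda_2(v_n),\qquad\gamma(n)=\lambda_3(v_n),\\
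f(l)=\kappa+(\lambda_1+\lambda_2)(c_l),\qquad f'(i)=(\lambda_1+\lambda_2)(y_i).
\end{gather*}
These functions take values in $W$, so the lemma proves (\ref{eq:after}).
Now (\ref{eq:trans}), (\ref{eq:first}), and (\ref{eq:after}) give
\[
\Tr(x,x+z,z')\qquad\text{for}\quad x=X_{\{1\}},\quad z=v_{n_4},\quad z'=v_{n_3}+v_{n_5}.
\]

\paragraph{Step 4: the translation is short.}
It remains to show that $\rho z\preceq z'$ almost always.
Fix $\phi\in\Phi$ and put $\delta(n)=\phi(v_n)$.
Replacing $\phi$ by $-\phi$ if necessary, assume that $\delta(n)\ge0$ almost always.

Suppose first that $\delta(n)\le\delta(n')$ for almost all $(n,n')$.
By (\ref{eq:additive}), for almost all $(n,n'_1,\ldots,n'_\rho)$,
\[
\rho\,\delta(n)\le\delta(n'_1)+\cdots+\delta(n'_\rho)=\delta(n'_1+\cdots+n'_\rho).
\]
Merging variables gives $\rho\,\delta(n)\le\delta(n')$ almost always, and hence $\rho\,\delta(n_4)\le\delta(n_5)$.
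Otherwise $\delta(n)>\delta(n')$ for almost all $(n,n')$.
The same argument with $\rho$ copies of the first variable then gives $\rho\,\delta(n_4)\le\delta(n_3)$.
In both cases $0\le\rho\,\phi(z)\le\phi(z')$.
Thus (\ref{eq:counts}) holds almost always, and in particular for some choice of indices. \qed

\subsubsection{Recognizing Bounded Operations}

\begin{proposition}\label{prop:recognize}
\begin{enumerate}
\item It is decidable whether a given definable semigroup is bounded.
\item A definable semigroup $M\subseteq\Z$ is bounded iff it has no element of infinite order.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $K$ be the definable set of pairs of vectors $u=(|\phi(z)|)_{\phi\in\Phi}$ and $u'=(|\phi(z')|)_{\phi\in\Phi}$, where $0\ne z\preceq z'$ and $\Tr(x,x+z,z')$ for some $x$.
Then $M$ counts iff for every $\rho$ some $(u,u')\in K$ satisfies $\rho u\le u'$ in every coordinate.
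Write $K$ as a finite union of linear sets $b+\sum_j\N p_j$; the vectors $b,p_j$ are nonnegative.
By monotonicity in $\rho$, the condition holds for $K$ iff it holds for one of these sets.
It is unaffected if the coefficients of the $p_j$ range over the reals in $\{0\}\cup[1,\infty)$, because rounding them up at most doubles $u$ and does not decrease $u'$.
It is then a first-order sentence about the real field, which is decidable \cite{Tarski}.

2. A bounded semigroup has no element of infinite order.
Conversely, suppose that $M$ counts.
For every $\rho$ we can arrange (\ref{eq:counter}) with $q\mid z$ and $|z|\ge\rho$: take a witness for $\rho^2+\rho$ and replace $m,z$ by $m^\rho,\rho z$.
For large $\rho$, two of the products in (\ref{eq:counter}) are computed by the same affine piece $(y,m)\mapsto Py+P'm+\kappa$.
This forces $P=1$ and $z=P'm+\kappa$.
Since $|z|$ is large, $P'\ne0$, and so $|m|=O(|z|)$ with a constant independent of $\rho$.

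Hence there is $C$, independent of $\rho$, such that every form $L(y,m,y+z)$ has constant sign on each of the half-lines $y>C|z|$ and $y<-C|z|$.
For $\rho>2C$, one of these half-lines contains a point $x+jz$ with $0\le j\le\rho$.
Then $ym=y+z$ for all $y\equiv x\pmod q$ on that half-line.
So multiplication by $m$ has arbitrarily long orbits, and $m$ has infinite order.
\end{proof}

\subsection{Deciding Properties of Bounded Folds}
\label{sec:decision}
Let $M$ be a bounded definable semigroup.
A bound $B(k)$ exists by Theorem~\ref{th:burnside}.
We can find one by search, since ``any $k$ elements lie in a subsemigroup with at most $B$ elements'' is a Presburger sentence for fixed $k$ and $B$.
Let $M^1$ be $M$ with a new identity, which we take as the fold of $\epsilon$.

\subsubsection{$\decp$: A Decision Procedure for $\Th[M]$}
The procedure replaces the word equations in a quantifier-free formula by finitely many of their solutions over a small alphabet.

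\begin{enumerate}
\item Push negations to the atoms and name compound terms by fresh variables.
Replace $\neg(\fold(x)=\bar n)$ by $x\doteq\epsilon\vee(\fold(x)=\bar n'\wedge\bar n'\ne\bar n)$, with $\bar n'$ fresh.
Replace $x\not\doteq y$ by the statement that one is a proper prefix of the other, or that $x\doteq p\circ u\circ t$ and $y\doteq p\circ u'\circ t'$ with $u,u'$ of length one and with different folds.
Treat each disjunct of the disjunctive normal form separately.

\item Let $F\subseteq M$ be the finite set of constants in the regular constraints.
Compute a finite monoid $S$ and a morphism $\eta:M^*\to S$ that recognizes all these constraints and is constant on the letters outside $F$.
Put $\nu=(\eta,\fold):M^*\to S\times M^1$.
Coding $S\times M^1$ by integer tuples, write the disjunct as
\begin{equation}\label{eq:normal}
E(x_1,\ldots,x_k)\ \wedge\ \psi(\nu(x_1),\ldots,\nu(x_k),\bar n),
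\end{equation}
where $E$ is a system of word equations without constants and $\psi$ is a Presburger formula.
Any $j$ elements of $S\times M^1$ generate a submonoid of size at most $b(j)=|S|\,(B(j)+1)$.

\item Let $\ell=|F|+|S|\,(|F|+1)$.
Write a Presburger formula for the set $V=\{\nu(w):w\in M^*,\ |w|\le b(\ell)\}$.

\item Let $Y=\{1,\ldots,k\}$.
Enumerate all monoids $Q$ of size at most $b(k)$, all morphisms $\pi:Y^*\to Q$, and all $q_1,\ldots,q_k\in Q$.
For each choice, use Proposition~\ref{prop:words}(1) to test whether $E$ has a solution $h$ over $Y$ with $\pi(h(x_j))=q_j$ for all $j$.
If so, find one by search and add it to a list $H$.

\item For $w\in Y^*$, let $w[e]$ be the product obtained by replacing each letter $j$ by $e_j\in S\times M^1$.
Decide satisfiability of the Presburger formula
\begin{equation}\label{eq:output}
\bigvee_{h\in H}\ \exists e_1,\ldots,e_k\in V\quad \psi\bigl(h(x_1)[e],\ldots,h(x_k)[e],\bar n\bigr).
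\end{equation}
\end{enumerate}

\subsubsection{Correctness}
We first show that $V=\nu(M^*)$.
Let $w$ be a shortest sequence with a given value of $\nu$.
Its prefixes have distinct values, since otherwise a factor could be deleted.
Fix $s\in S$, and let $i_1<\cdots<i_r$ be the positions that hold a letter outside $F$ and satisfy $\eta(w(1,i_j))=s$.
For $j\ge2$, put $m_j=\fold(w(i_1,i_j))$.

If $m_j\notin F$, we could replace the factor $w(i_1,i_j)$ by the single letter $m_j$.
This preserves the fold.
It also preserves $\eta$, because $m_j$ and the letter at position $i_1$ have the same image.
Hence every $m_j$ lies in $F$.
The $m_j$ are distinct, since equal ones would give two prefixes with the same value of $\nu$.
So $r\le|F|+1$, and $w$ uses at most $\ell$ different letters.
Its prefixes therefore take at most $b(\ell)$ values, and $|w|\le b(\ell)$.

Next we show that, for each $\bar n$, formula (\ref{eq:output}) holds iff (\ref{eq:normal}) has a solution.
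Given witnesses $h$ and $e$ for (\ref{eq:output}), choose a morphism $\theta:Y^*\to M^*$ with $\nu(\theta(j))=e_j$.
Then $x_j\mapsto\theta(h(x_j))$ satisfies (\ref{eq:normal}).

Conversely, let $\sigma$ satisfy (\ref{eq:normal}).
The defect theorem gives $Y_0\subseteq Y$, an injective morphism $\theta:Y_0^*\to M^*$, and words $h_0(x_j)$ with $\theta(h_0(x_j))=\sigma(x_j)$.
By injectivity, $h_0$ solves $E$.
Extend $\theta$ arbitrarily to $Y^*$.
The image of $\pi=\nu\theta$ has at most $b(k)$ elements, so $H$ contains some $h$ with $\pi(h(x_j))=\pi(h_0(x_j))=\nu(\sigma(x_j))$ for all $j$.
This $h$ and $e_j=\pi(j)$ satisfy (\ref{eq:output}).

\begin{theorem}\label{th:decidable}
If $M$ is a bounded definable semigroup, $\decp$ decides the quantifier-free fragment of $\Th[M]$.
Moreover, the values of the integer variables for which a quantifier-free formula is satisfiable form an effectively definable set.
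\end{theorem}

\subsection{Undecidable Folds}
\label{sec:undecidable}
Checksums show that an unbounded semigroup may be able to count only modulo varying numbers.
The next lemma describes this situation.

\begin{lemma}\label{lem:groups}
Let $M$ be a definable semigroup without elements of infinite order, and suppose there is no finite bound on the sizes of its subgroups.
Then there are a definable family $(G_N)_{N\ge1}$ of finite subgroups and elements $g_N\in G_N$ of order greater than $N$, such that the map $(N,i)\mapsto g_N^i$ on $1\le i\le N$ is definable.
\end{lemma}
\begin{proof}
The maximal subgroups $H_e$, indexed by their identities $e$, form a definable family.
We first choose a definable family of groups $G_N$ and an affine map $\xi$ such that $\xi(N,0),\ldots,\xi(N,N)$ are distinct elements of $G_N$.
\begin{itemize}
\item If some $H_e$ is infinite, it contains an infinite progression $a+\N s$.
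Take $G_N=H_e$ and $\xi(N,i)=a+is$.
\item Otherwise, write $\{(e,x):x\in H_e\}$ as a finite union of linear sets.
As the $H_e$ are arbitrarily large, one of these sets, with base $b$, contains distinct points $b+p$ and $b+p'$ with the same first component.
The points $b+(N-i)p+ip'$, for $0\le i\le N$, lie in this set and share a first component $e_N$.
Take $G_N=H_{e_N}$, and let $\xi(N,i)$ be the second component.
\end{itemize}

Consider the definable function $\Psi(n_1,\ldots,n_{d+1},N)=\xi(N,n_1)\cdots\xi(N,n_{d+1})$.
Let $\Delta$ be the set of argument tuples whose entries are positive multiples of $C$, each at least $C$ times the preceding one.
For suitable $C$, all residues and signs that determine the pieces of $\Psi$ are constant on $\Delta$, so $\Psi$ is affine there.
The $d+1$ coefficient vectors of $n_1,\ldots,n_{d+1}$ lie in $\mathbb{Q}^d$ and are dependent.
Hence some nonzero $t\in(C\Z)^{d+1}$ satisfies $\Psi(\bar n+t,N)=\Psi(\bar n,N)$ whenever both arguments lie in $\Delta$.
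We may assume that its last nonzero entry $t_j$ is positive.

Fix $n_1,\ldots,n_{j-1}$ so that they, and also $n_1+t_1,\ldots,n_{j-1}+t_{j-1}$, meet the conditions defining $\Delta$.
Let $D$ be a large multiple of $C$.
Whenever $n,N$ are multiples of $C$ with $D\le n\le N/D$, we can put $n_j=n$ and choose the later entries so that both arguments lie in $\Delta$.
Cancelling the later factors in $G_N$ gives $\xi(N,n+t_j)=g_N\,\xi(N,n)$, where
\[
g_N=\Bigl(\prod_{r<j}\xi(N,n_r+t_r)\Bigr)^{-1}\prod_{r<j}\xi(N,n_r).
\]
Therefore $g_N^i=\xi(N,D+it_j)\,\xi(N,D)^{-1}$ for all $i\ge0$ with $D+it_j\le N/D$, and these powers are distinct.

In the first case above, $g_N$ does not depend on $N$ and so has infinite order, contrary to the hypothesis.
Thus all $G_N$ are finite, and the substitution $N\mapsto D(D+t_jN)$ gives the required family.
\end{proof}

\begin{theorem}\label{th:undecidable}
Let $M$ be a definable semigroup.
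The following theories have undecidable quantifier-free fragments:
\begin{enumerate}
\item $\Th[M]$, if $M$ has an element of infinite order;
\item $\Th[M\times M]$, if $M$ is not bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $g$ have infinite order.
Code the letters $0$ and $1$ by the two-element sequences $g\circ g^2$ and $g^2\circ g$, and restrict every variable to concatenations of these by a regular constraint.
The coding is an injective morphism.
If $s$ codes a word of length $n$, then $\fold(g\circ s)=g^{3n+1}$.
So length equalities become equalities of folds, and Proposition~\ref{prop:words}(4) applies.

\medskip\noindent
2. For a variable element $g$ with $g\ne g^2$, let $\sa$ and $\sbb$ be the one-element sequences $(g,g)$ and $(g,g^2)$.
Consider the conditions
\begin{gather}
g\ne g^2\ \wedge\ u\circ\sa\doteq\sa\circ u\ \wedge\ \fold(u\circ\sbb)=(h,hg),\label{eq:pow}\\
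y\circ u\circ\sbb\doteq u\circ\sbb\circ y\ \wedge\ \fold(y)=(h',h'h).\label{eq:sq}
\end{gather}
Let $\Pow(g,h)$ say that some $u$ satisfies (\ref{eq:pow}), and let $\Sq(g,h,h')$ say that some $u,y$ satisfy both conditions.
By Proposition~\ref{prop:words}(3), $u$ consists of $k-1$ copies of $\sa$, and $y$ consists of $l$ copies of the primitive word $u\circ\sbb$, for some $k,l\ge1$.
So, for $g\ne g^2$, the formula $\Pow(g,h)$ says that $h$ is a power of $g$, and
\begin{equation}\label{eq:meaning}
\Sq(g,h,h')\iff\exists k,l\ge1\ \bigl(h=g^k\wedge h'=g^{kl}\wedge g^{kl+l}=g^{kl+k}\bigr).
\end{equation}
We reduce Hilbert's tenth problem, using these formulas only positively.

\emph{Case A: some element has infinite order, or all subgroups have size at most some $B$.}
In the first situation, fix $g$ of infinite order and put $p=1$.
In the second, with no element of infinite order, leave $g$ as an unknown and put $p=B!$.
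The powers of any element then enter a cycle whose length divides $p$.
Since $M$ is not bounded, arbitrarily many powers can precede that cycle.

Call a power $h$ of $g$ \emph{safe} if $h\ne hg^p$.
In both situations a safe power has a unique exponent, and $g$ can be chosen so that any prescribed initial segment of its powers is safe.
Represent each unknown $k$ by a safe $h$ with $\Pow(g,h)$.
Translate $k=1$ as $h=g$, and $k+k'=k''$ as $hh'=h''$.
Translate $k^2=k'$ as $\Sq(g,h,h')$ together with safety of $h'h$, which forces $l=k$ in (\ref{eq:meaning}).
The resulting formula is satisfiable iff the original system is solvable.

\emph{Case B: otherwise.}
Take $G_N$ and $g_N$ from Lemma~\ref{lem:groups}.
By Proposition~\ref{prop:presburger}(3), $|G_{pN}|=\chi(N)$ for some $p$ and a nonzero polynomial $\chi$.
Choose an integer $c\ge1$ such that $\chi(X)$ and $\chi(X+c)$ have no common complex root.
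Clearing denominators in B\'ezout's identity gives an integer $K\ge1$ that is divisible by $\gcd(\chi(N),\chi(N+c))$ for every $N\ge1$.
The orders of $g_{pN}$ and $g_{p(N+c)}$ exceed $N$ and divide $\chi(N)$ and $\chi(N+c)$, respectively.
So their least common multiple exceeds $N^2/K$.

For a nonidentity element $g$ of a finite group, (\ref{eq:meaning}) shows that $\Sq(g,g^k,g^{k'})$ holds iff $k^2\equiv k'$ modulo the order of $g$.
Given positive integers $k,k'$, put $N=K(k+k')$.
Then $|k^2-k'|<N^2/K$, and therefore
\[
k^2=k'\iff\Sq(g,g^k,g^{k'})\text{ holds for both }g\in\{g_{pN},g_{p(N+c)}\}.
\]
Since $k,k'\le N$, all arguments on the right are definable functions of $k$ and $k'$.
Thus squaring of positive integers is existentially definable in $\Th[M\times M]$.
\end{proof}

Direct powers of a bounded semigroup are bounded.
Theorems~\ref{th:burnside}, \ref{th:decidable}, and~\ref{th:undecidable} and Proposition~\ref{prop:recognize} therefore combine as follows.

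\begin{theorem}[Classification]
For a definable semigroup $M\subseteq\Z^d$, the following are equivalent, and it is decidable whether they hold.
\begin{enumerate}
\item $M$ is bounded.
\item The quantifier-free fragment of $\Th[M^{\times r}]$ is decidable for every $r\ge1$.
\item The quantifier-free fragment of $\Th[M\times M]$ is decidable.
\end{enumerate}
If $d=1$, they are also equivalent to each of the following.
\begin{enumerate}
\setcounter{enumi}{3}
\item The quantifier-free fragment of $\Th[M]$ is decidable.
\item $M$ has no element of infinite order.
\end{enumerate}
\end{theorem}

In item~3, any fixed number $r\ge2$ of fields would do: in the proof of Theorem~\ref{th:undecidable}(2), repeat the first field of $\sa$ and $\sbb$.

\section{Verifying Programs with Folds}
\label{sec:programs}

\paragraph{Increasing sequences.}
Let $\inc(x,n)$ say that the integer sequence $x$ is strictly increasing and has length $n$.
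This is the schedule fold of Section~\ref{sec:examples} applied to the jobs $(v,v,1)$ only, so it needs a small addition to Theorem~\ref{th:decidable}.

\begin{corollary}\label{cor:inc}
The quantifier-free fragment of $\seqth$ extended with $\inc$ is decidable.
\end{corollary}
\begin{proof}
Let $\mu$ be the morphism from integer sequences to schedules with $\mu(v)=(v,v,1)$.
It determines $\inc$, and also the element of any singleton.
Run $\decp$ over the alphabet $\Z$, with $\mu$ in place of $\fold$.
Only step~3 uses that every element of the semigroup is a letter, so it suffices to define $V=\nu(\Z^*)$ in another way.

A strictly increasing sequence consists of at most $2|F|+1$ blocks.
Each block is a constant from $F$, or a nonempty increasing sequence within one maximal interval of $\Z\setminus F$.
The values of $\mu$ on blocks of the second kind are the triples $(a,b,n)$ with $a,b$ in that interval and either $n=1$ and $a=b$, or $2\le n\le b-a+1$.
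The value of $\eta$ on such a block is an ultimately periodic function of $n$.
So the values of $\nu$ on increasing sequences form an effectively definable set.
The remaining values are the pairs $(s\,\eta(v)\,\eta(v')\,s',\bot)$ with $s,s'\in\eta(\Z^*)$ and $v\ge v'$, which form a computable finite set.
\end{proof}

For example, consider a loop that appends an input value $v$ to a list $r$ whenever $v$ exceeds its last element $u$, and keeps the size of $r$ in a counter $n$.
One of its verification conditions is
\[
\inc(r,n)\ \wedge\ r\doteq p\circ u\ \wedge\ |u|=|v|=1\ \wedge\ u<v\quad\Rightarrow\quad\inc(r\circ v,n+1).
\]
In \cite{Furia}, sortedness is a universally quantified formula, so assuming it introduces a quantifier alternation.
Here the whole condition is quantifier-free, and so is any variant of it with further equations between the lists.

\paragraph{Mapping before folding.}
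Some extra argument is unavoidable when only part of a semigroup serves as the alphabet.
Multiply pairs by $(a,b)(a',b')=(a,b')$ if $b=a'$, with product $\bot$ otherwise.
This semigroup is bounded.
For the morphism with $\mu(v)=(v,f(v))$, however, the formula $\mu(x)=(a,b)$ is satisfiable iff iterating $f$ leads from $a$ to $b$.
This is undecidable for a suitable definable $f$ \cite{Conway}.

\section{Related Work}
\label{sec:related}

\paragraph{Theories of sequences.}
Our question comes from the undecidable extensions listed by Furia \cite{Furia}.
The argument given there for the sum constrains only the number of ones in a binary sequence, so Theorem~\ref{th:undecidable}(1) relies on length constraints instead.
The closest decidability result is due to Je\.z, Lin, Markgraf, and R\"ummer \cite{JLMR}, who combine arbitrary word equations with parametric automata.
These automata compare elements with finitely many fixed parameters, which covers the maximum and the minimum.
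Their procedure replaces each element by a representative of its type, a replacement that does not preserve schedules or $\inc$.
They also show that register automata, which can compare different positions, lead to undecidability.

\paragraph{Counting in word equations.}
The undecidability of length constraints is proved by Gambhir \cite{Gambhir} and by Mansutti and Starchak \cite{MS}, who also report a proof by Li.
We use it only in Theorem~\ref{th:undecidable}(1).
The formula $\Sq$ adapts the way B\"uchi and Senger \cite{BS} obtain multiplication from two letter counts.
Testing an equality modulo two large numbers with small common divisor is a familiar device in arithmetic with divisibility; see the account of the work of Kosovskii and Lipshitz in \cite{MS}.

\paragraph{Logics with folds.}
Suter, Dotta, and Kuncak \cite{SDK} decide algebraic data types with folds that satisfy a surjectivity condition.
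Array Folds Logic \cite{DHK} folds arrays with counter machines, and DueList \cite{GFM} handles maps and folds by abstraction refinement.
None of these provides a decision procedure in the presence of general word equations.

\paragraph{Burnside problems.}
Finitely generated torsion semigroups are finite if they consist of matrices over a field \cite{MZ} or of tropical matrices \cite{Simon,Gaubert}.
Integer tropical matrices of a fixed size are one example of a definable semigroup.
Theorem~\ref{th:burnside} allows every definable multiplication and gives a uniform bound.
It assumes an identity on the whole semigroup, however, so it does not subsume those results.
Definable \emph{groups} are abelian-by-finite by Onshuus and Vicar\'{\i}a \cite{OV}, which gives the Burnside property for groups; see also \cite{Acosta}.
Lemma~\ref{lem:groups} is an elementary form of the local linearity of groups used in that work.
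The use of idempotent ultrafilters to find sets of finite sums goes back to Galvin and Glazer \cite{HS}.

\section{Future Work}
\label{sec:future}
For a single field, our results leave one case open: $d\ge2$, with $M$ unbounded and all its elements of finite order.
Checksums are a concrete instance.
We also give no complexity bound for $\decp$, since $B(k)$ is found by search.
A finitary proof of Theorem~\ref{th:burnside} would be the first step toward one.

\begin{thebibliography}{99}
\bibitem{Acosta} J.~P. Acosta L\'opez. Groups definable in Presburger arithmetic. arXiv:1904.00321, 2019.
\bibitem{BS} J.~R. B\"uchi and S.~Senger. Definability in the existential theory of concatenation and undecidable extensions of this theory. \emph{Z. Math. Logik Grundlag. Math.} 34, 1988.
\bibitem{Conway} J.~H. Conway. Unpredictable iterations. In \emph{Proc. Number Theory Conference}, Boulder, 1972.
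\bibitem{DHK} P.~Daca, T.~A. Henzinger, and A.~Kupriyanov. Array folds logic. In \emph{CAV}, 2016.
\bibitem{Furia} C.~A. Furia. What's decidable about sequences? arXiv:1001.2100, 2010.
\bibitem{Gambhir} S.~Gambhir. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897.
\bibitem{Gaubert} S.~Gaubert. On the Burnside problem for semigroups of matrices in the $(\max,+)$ algebra. \emph{Semigroup Forum} 52, 1996.
\bibitem{GS} S.~Ginsburg and E.~H. Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific J. Math.} 16, 1966.
\bibitem{GFM} P.~Goutagny, A.~Fromherz, and R.~Monat. DueList: a theory of lists with combinators for SMT solvers. arXiv:2609.29962.
\bibitem{HS} N.~Hindman and D.~Strauss. \emph{Algebra in the Stone--\v{C}ech Compactification}. De Gruyter, 1998.
\bibitem{JLMR} A.~Je\.z, A.~W. Lin, O.~Markgraf, and P.~R\"ummer. Decision procedures for sequence theories. In \emph{CAV}, 2023. arXiv:2308.00175.
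\bibitem{Lothaire} M.~Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983.
\bibitem{MS} A.~Mansutti and M.~Starchak. Undecidability of word equations with length constraints via a ternary Euclidean algorithm. arXiv:2612.41401.
\bibitem{Mat} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{MZ} R.~McNaughton and Y.~Zalcstein. The Burnside problem for semigroups. \emph{J. Algebra} 34, 1975.
\bibitem{MH} M.~Morse and G.~A. Hedlund. Unending chess, symbolic dynamics and a problem in semigroups. \emph{Duke Math. J.} 11, 1944.
\bibitem{OV} A.~Onshuus and M.~Vicar\'{\i}a. Definable groups in models of Presburger arithmetic. arXiv:1612.09042, 2016.
\bibitem{Schulz} K.~U. Schulz. Makanin's algorithm for word equations: two improvements and a generalization. In \emph{IWWERT 1990}, LNCS 572.
\bibitem{Simon} I.~Simon. Limited subsets of a free monoid. In \emph{FOCS}, 1978.
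\bibitem{SDK} P.~Suter, M.~Dotta, and V.~Kuncak. Decision procedures for algebraic data types with abstractions. In \emph{POPL}, 2010.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{Woods} K.~Woods. Presburger arithmetic, rational generating functions, and quasi-polynomials. \emph{J. Symbolic Logic} 80, 2015.
\end{thebibliography}

\end{document}
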